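# Minimax Risk Debt under Nested CVaR Constraints with Fewer States than Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning under a nested CVaR constraint in an episodic Markov decision process with $S$ states, $A$ actions, horizon $H$, tail mass $\alpha\in(0,1)$, and an unknown time-homogeneous kernel. The known bound on expected signed risk debt grows as $\alpha^{-(H-1)}$, and the matching lower bound uses $2H$ states. We show that for general $S$ the governing quantity is

$$\Gamma=\frac1\alpha\Big(1+\frac{1-\alpha}{\alpha}\cdot\frac{H-2}{n}\Big)^{n},\qquad n=\min\{S-1,H-2\}.$$

For $S\ge5$, $A\ge 2$, $H\ge6$ and feasibility gap $\Delta\le1/32$, the minimax debt equals $\Gamma$ up to factors polynomial in $S,A,H,1/\alpha,1/\Delta$ and a factor $\exp(O(\sqrt{n\log(H/\Delta)}))$. With the other parameters fixed, it is polynomial in $H$ of degree $S+O(1)$, and its exponent in $1/\alpha$ is exactly $\min\{S,H-1\}$. Given exact posterior-sampling and planning oracles, an anytime learner attains the upper bound with sublinear reward shortfall. Posterior sampling with minimum-risk calibration does not: its debt is exponential in $H$ on five states. For fixed $S\ge5$ and gap at least $1/8$, the minimax sum of shortfall and debt after $K$ episodes is $\min\{K^{2/3},\sqrt{\alpha^{-(H-1)}K}\}$, up to factors polynomial in $H,A,1/\alpha,\log K$. The main tool is an inequality between tail-distorted and nominal reachability.

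## 1 Introduction

Must the cost of learning under a nested CVaR constraint grow exponentially with the horizon? In [2], a posterior-sampling learner for one unknown time-homogeneous kernel has expected signed risk debt at most $\alpha^{-(H-1)}$ times polynomial factors. A two-model example shows that this exponent can be necessary. The example spends two new states on each stage, so it leaves open the case of fewer states than stages.

In that case long trajectories revisit states and meet the same kernel each time. A transition row that matters only after many rare events may then be sampled along a shortcut. This suggests replacing $\alpha^{-(H-1)}$ by $\alpha^{-S}$ times a fixed polynomial in $H$, but that guess is too small. The answer is the compound-interest expression $\Gamma$. For example, if $\alpha=1/2$ and $S=H/10$, the minimax debt is $(1.27\ldots)^{H+o(H)}$, whereas the bound of [2] is $2^{H+o(H)}$.

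We prove the following.

- **An obstruction.** On a five-state instance, every learner that only executes minimum-risk or constrained-optimal policies of models in the prior support has debt $\Omega(\alpha^{-(H-1)}/\Delta)$. This includes the algorithm of [2] under any calibration schedule (Proposition 3.2).
- **A learner.** Adding probing episodes replaces $\alpha^{-(H-1)}$ by $\Gamma$ in the debt bound, up to the factors listed in the abstract. The learner uses the oracles of [2] and is told neither the gap nor the number of episodes (Theorem 4.2).
- **A reachability inequality.** If a tail distortion reaches a set with probability $\delta$, then some policy reaches it nominally with probability at least $\delta\, e^{-\min\{n,\,2\sqrt{n\log(1/\delta)}\}}/(2\alpha\Gamma)$ (Theorem 5.2).
- **Lower bounds.** They match the debt bound in the sense of the abstract. They also show that $K^{2/3}$ is the best reward rate compatible with polynomial dependence on $H$, already for five states (Section 6).

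**Relation to prior work.** The model, the risk bank and the CVaR–Hellinger inequality come from [2], which builds on posterior sampling for unconstrained and additively constrained MDPs [15, 10]. Du, Wang and Huang [6] introduced distorted visitation laws for the iterated-CVaR objective, also with a time-homogeneous kernel. Their upper bounds involve the smaller of $\alpha^{-(H-1)}$ and the reciprocal of the least positive visitation probability, and they prove an $\Omega(\sqrt{AK\alpha^{-(H-1)}})$ regret lower bound. Exponential factors also appear for other recursive risk measures [11, 17]. They disappear with a generative model [5], and for robust MDPs He et al. [7] assume a polynomial bound on the ratio of distorted to nominal visitation under the same policy. We compare distorted visitation with the *best* nominal policy, and this ratio needs no coverage assumption.

The extremal role of equal-rate chains has precedents. Aldous and Shepp [1] and O'Cinneide [14] showed that the Erlang law is the least variable phase-type law of a given order. Norris, Peres and Zhai [13] used loop erasure to bound point probabilities of hitting times in reversible chains. We apply that decomposition to generating functions of arbitrary chains.

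Our probing routine adapts reward-free exploration [8] with the reciprocal-count bonus of [12]. The failure of Thompson sampling to buy information [16], and the $K^{2/3}$ rate for costly revealing actions [3], are known in other models. To our knowledge, the reachability inequality and the resulting joint dependence on $S$, $H$ and $\alpha$ are new.

## 2 Problem formulation and minimax criterion

We use the model of [2], with $S\ge2$, $A\ge2$, $H\ge3$ and $\alpha\in(0,1)$. Episodes start at $s_1$. Rewards $r_h(s,a)$ and costs $c_h(s,a)$ are known and lie in $[0,1]$. A kernel $p$, with rows $p_{sa}$ that do not depend on $h$, is drawn once from a prior with support $\mathcal Q$. In episode $k$ a learner uses its history $\mathcal H_k$ and private randomness to choose a randomized Markov policy $\pi_k\in\Pi_{\rm M}$. It then observes $(S_1,A_1,\dots,S_H,A_H,S_{H+1})$.

Let $V^{\pi,p}$ be the expected total reward. Put

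$$\mathrm{CVaR}_\alpha(X)=\max\{\mathbb E[\xi X]:0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}.$$

Nested risk is defined by $\rho^{\pi,p}_{H+1}=0$ and

$$\rho_h^{\pi,p}(s)=\mathrm{CVaR}_\alpha\big(c_h(s,A_h)+\rho^{\pi,p}_{h+1}(S_{h+1})\big),\qquad A_h\sim\pi_h(\cdot\mid s),\quad S_{h+1}\sim p_{sA_h}.$$

Write $\rho^{\pi,p}=\rho_1^{\pi,p}(s_1)$ and $g(p)=\min_\pi\rho^{\pi,p}$. For a budget $\tau\in(0,H]$, assume $\Delta_*:=\tau-\max_{q\in\mathcal Q}g(q)>0$, and let $\mathcal V_\tau(p)=\max\{V^{\pi,p}:\rho^{\pi,p}\le\tau\}$. The signed reward shortfall and signed risk debt are

$$\mathrm{BR}_r(K)=\mathbb E\sum_{k\le K}[\mathcal V_\tau(p)-V^{\pi_k,p}],\qquad \mathrm{BR}_\rho(K)=\mathbb E\sum_{k\le K}[\rho^{\pi_k,p}-\tau].$$

An instance consists of the rewards, costs, budget and prior. For given $S,A,H,\alpha,\Delta$, the **minimax debt** is

$$G^*=\sup_{\text{instances with }\Delta_*\ge\Delta}\ \inf_{\text{learners}}\ \sup_{K\ge1}\mathrm{BR}_\rho(K).$$

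Lower bounds extend to larger $S$ and $A$ by adding unreachable states and copies of an action.

**Notation.** The letters $c,C$ denote positive universal constants. Set

$$\theta=\frac{1-\alpha}\alpha,\qquad \Phi(m,T)=\Big(1+\frac{\theta T}m\Big)^m,\qquad \Phi(0,T)=1.$$

Then $\Gamma=\alpha^{-1}\Phi(n,H-2)$ with $n=\min\{S-1,H-2\}$. We have $\Gamma\le\alpha^{-1}(H/\alpha)^n$, and $\Gamma=\alpha^{-(H-1)}$ when $S\ge H-1$. For $\delta\in[0,1]$ put

$$\chi_\delta=\exp\min\big\{n,\,2\sqrt{n\log(1/\delta)}\big\},\qquad Y_\delta=H^7S^2A\,\Gamma\chi_\delta,\tag{2.1}$$

with $\chi_0=e^n$. Finally, $d_{\rm H}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$.

We import two estimates from [2].

**Lemma 2.1** ([2, Lemma 5.1]). *If $X$ takes values in an interval of length $B$, its $\mathrm{CVaR}_\alpha$ values under finite laws $P$ and $Q$ differ by at most $B\sqrt{8/\alpha}\,d_{\rm H}(P,Q)$.*

**Lemma 2.2** ([2, Lemmas 5.5 and 5.8]). *For any prior, let $\widehat p_k$ be a conditionally independent posterior draw and let $\pi_k$ be a measurable function of $(\mathcal H_k,\widehat p_k)$. Then both $\mathbb E\sum_{k\le K}[\rho^{\pi_k,p}-\rho^{\pi_k,\widehat p_k}]$ and $\mathbb E\sum_{k\le K}[V^{\pi_k,\widehat p_k}-V^{\pi_k,p}]$ are at most*

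$$E^{\rm ps}(K):=\min\big\{HK,\ 12H^{3/2}S\sqrt{A\alpha^{-(H-1)}K}\,\log(eSAHK)\big\}.$$

This form follows by inserting [2, (B.1)] into the cited bounds. Their additive term is absorbed using $\min\{HK,3SAH^2\alpha^{-(H-1)}\}\le H^{3/2}\sqrt{3SA\alpha^{-(H-1)}K}$.

## 3 An obstruction to sampled-model planning

This section builds a family with a waiting state followed by a slow chain. The waiting state defeats posterior sampling. The slow chain supplies the lower bounds of Section 6.

Fix integers $m\ge0$ and $d\ge2$ with $T:=H-2-d\ge m$, and fix $\gamma\in(0,1/2]$. Let $\kappa=\mathbb P(\mathrm{Bin}(T,m/T)\ge m)$, with $\kappa=1$ if $m=0$. An integer binomial mean is a median [9], so $\kappa\ge1/2$. Put

$$y=\frac1{8\kappa}\in\Big[\frac18,\frac14\Big],\qquad \Psi=\Psi_{m,d}=\alpha^{-1}\Phi(m,H-2-d).$$

There are $m+5$ states and two actions. For $\vartheta\in\{0,1\}$, define a *skeleton* kernel $\widetilde p_\vartheta$ as follows.

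| State | Skeleton transition |
|---|---|
| $s_1$ | Action 0 leads to $w$. Action 1 leads to $w$ in the *forced* variant and to $f$ in the *fallback* variant. |
| $w$ | Action 0 stays at $w$. Action 1 leads to $z_0$. |
| $z_j$, $j<m$ | Move to $z_{j+1}$ with probability $m/T$, and otherwise stay. |
| $z_m$ | Action $a$ leads to $b$ with probability $y+\gamma\mathbf 1\{a\ne\vartheta\}$, and otherwise to $f$. |
| $b$, $f$ | Move to $f$. |

The true kernel is $p_\vartheta=\alpha\widetilde p_\vartheta+(1-\alpha)\delta_f$, and $\vartheta$ is uniform. Costs do not depend on actions. They equal one at $b$ in every stage, at $z_0$ in stages $h\le d$, and at $w$ in stage $d+1$. All other costs vanish.

If $X\ge0$ and $\mathbb P(X>0)\le\alpha$, then $\mathrm{CVaR}_\alpha(X)=\mathbb EX/\alpha$. Since $f$ has zero risk, backward induction shows that *nested risk under $p_\vartheta$ equals expected total cost under $\widetilde p_\vartheta$.*

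Each skeleton trajectory is of one of four types:

- it *quits* from $s_1$ to $f$;
- it is *early*, entering $z_0$ by stage $d$;
- it is *late*, remaining at $w$ in stage $d+1$;
- it is *punctual*, entering $z_0$ in stage $d+1$.

For a policy $\pi$, let $x_{\rm quit}$ and $x_{\rm early}$ be the skeleton probabilities of the first two types, and let $x$ be that of not being punctual. Let $v_a$ be the skeleton probability of being punctual, reaching $z_m$ by stage $H-1$, and playing $a$ there. None of these depends on $\vartheta$, and $v_0+v_1=\kappa(1-x)$.

Early and late trajectories cost at least one. Punctual trajectories contribute exactly $(1-x)/8+\gamma v_{1-\vartheta}$ to the expected cost. Therefore

$$\ell_\vartheta(\pi):=x_{\rm quit}+\rho^{\pi,p_\vartheta}-\frac18\ \ge\ \frac78x+\gamma v_{1-\vartheta},\qquad \ell_0(\pi)+\ell_1(\pi)\ge\frac\gamma2.\tag{3.1}$$

The punctual policy that plays $\vartheta$ at $z_m$ has risk $1/8$ and $\ell_\vartheta=0$. Define $\mathcal L(K)=\mathbb E\sum_{k\le K}\ell_\vartheta(\pi_k)$.

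**Lemma 3.1** (Price of information). *In either variant, every learner has $\mathcal L(1)\ge\gamma/4$. Suppose $K\le\alpha^{-d}\Psi/(40\gamma^2)$. If also $K\le\Psi/(15\gamma^3)$, or if $x_{\rm early}(\pi_k)=0$ almost surely for all $k$, then $\mathcal L(K)\ge K\gamma/8$.*

*Proof.* The first policy is independent of $\vartheta$, so (3.1) gives the first claim.

Under the true kernel, entrance to $z_0$ in stage $h$ has $\alpha^{h-1}$ times its skeleton probability. Thus $z_0$ is entered with probability at most $\min\{1,\alpha^d+x_{\rm early}\}$. From $z_j$ with $j<m$, the probability of advancing before absorption is at most

$$\frac{\alpha m/T}{\alpha m/T+1-\alpha}=\Big(1+\frac{\theta T}m\Big)^{-1}.$$

The models differ only at $z_m$, which is visited at most once per episode. There each action compares Bernoulli laws with means $\alpha y'$ and $\alpha y''$, where $|y'-y''|=\gamma$ and $y''\in[1/8,3/4]$. Their KL divergence is at most $\alpha\gamma^2/(y''(1-y''))\le10\alpha\gamma^2$. For the laws $P_0,P_1$ of $K$ episodes of interaction, the chain rule gives

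$$\mathrm{KL}(P_0\|P_1)\le\frac{10\gamma^2}{\Psi}\,\mathbb E_0\sum_{k\le K}\min\{1,\alpha^d+x_{\rm early}(\pi_k)\}.\tag{3.2}$$

Integrating (3.1) against $\min\{dP_0,dP_1\}$ gives, for any policy $\pi$ computed from the interaction,

$$\tfrac12\big[\mathbb E_0\ell_0(\pi)+\mathbb E_1\ell_1(\pi)\big]\ge\tfrac\gamma4\big(1-\mathrm{TV}(P_0,P_1)\big).\tag{3.3}$$

Suppose $\mathcal L(K)<K\gamma/8$. By (3.1),

$$\mathbb E_0\sum_{k\le K}x_{\rm early}(\pi_k)\le\tfrac{16}7\mathcal L(K)\le\tfrac27K\gamma.$$

Under either hypothesis, the early terms contribute at most $1/4$ to (3.2). The $\alpha^d$ terms also contribute at most $1/4$. Pinsker's inequality yields $\mathrm{TV}\le1/2$, and (3.3) gives $\mathcal L(K)\ge K\gamma/8$, a contradiction. □

For debt bounds we use the forced variant with $\Delta\le1/32$, $\gamma=16\Delta$ and $\tau=1/8+\Delta$. Then $g=1/8$, $\Delta_*=\Delta$ and $\mathrm{BR}_\rho(K)=\mathcal L(K)-K\Delta$. If the hypotheses of Lemma 3.1 hold for all $K\le K_0$, the choice $K=\max\{1,\lfloor K_0\rfloor\}$ gives

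$$\sup_K\mathrm{BR}_\rho(K)\ge K_0\Delta/2.\tag{3.4}$$

Call a learner a *sampled-model planner* if each executed policy is, for some $q\in\mathcal Q$, either a minimum-risk policy or a constrained optimum at some budget. Algorithm 1 of [2] is such a learner, whatever its bank target and tie-breaking rule.

**Proposition 3.2** (Exponential debt on five states). *For $H\ge4$ and $\Delta\le1/32$, there is an instance with $S=5$, $A=2$ and $\Delta_*=\Delta$ on which every sampled-model planner has*

$$\sup_K\mathrm{BR}_\rho(K)\ge\frac{\alpha^{-(H-1)}}{20480\,\Delta}.$$

*Proof.* Take the forced variant with $m=0$ and $d=H-2$, so that $\Psi=1/\alpha$. Give reward one at $w$ in stage $d$ and zero elsewhere. A policy then earns $\alpha^{d-1}(1-x_{\rm early})$.

Minimum-risk policies have $x_{\rm early}=0$ by (3.1). They are feasible at every feasible budget and earn the largest possible reward, so constrained optima also have $x_{\rm early}=0$. Apply (3.4) with $K_0=\alpha^{-(H-1)}/(40\gamma^2)$. □

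## 4 Anytime posterior sampling with probing

To use shortcuts, a learner must sometimes execute policies chosen only for the data they produce. We describe such a routine and then combine it with a risk bank.

For a function $u:\mathcal S\times\mathcal A\to[0,1]$, let

$$W(\pi,q,u)=\mathbb E^{\pi,q}\Big[1-\prod_{h<H}\big(1-u(S_h,A_h)\big)\Big].$$

Ordinary backward induction maximizes $W$ over $\pi$. Put $\iota_N=\log(eSAN)$.

**Routine Probe$(N)$.** Start with no recorded data. Before episode $j$, let $N_j(s,a)$ count the recorded successors of $(s,a)$. Let $\overline p_j$ be their empirical kernel, with uniform rows at zero counts. For $j=1,\dots,N$:

1. Execute a policy $\pi_j$ maximizing $W(\pi,\overline p_j,u_j)$, where $u_j=\min\{1,\,8HS\iota_N/(1+N_j)\}$.
2. For each row visited at a stage $h<H$, record the successor of its first such visit.

Return $\overline p=\overline p_{N+1}$.

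We measure accuracy by the pseudometric

$$\mathrm{err}(p,q)=\sup_{\pi\in\Pi_{\rm M}}\max\big\{|\rho^{\pi,p}-\rho^{\pi,q}|,\ |V^{\pi,p}-V^{\pi,q}|\big\}.$$

**Proposition 4.1** (Uniform evaluation). *For every kernel $p$ and every $N\ge1$,*

$$\mathbb E\,\mathrm{err}(p,\overline p)\le e_N:=\min_{0\le\delta\le1}\Big\{H^2\delta+340\,\iota_N\sqrt{Y_\delta/(HN)}\Big\}.$$

For a phase of $L$ episodes, define the error allowance

$$E(L)=\min\Big\{E^{\rm ps}(L),\ \min_{1\le N\le L/2}(HN+2Le_N)\Big\}.$$

Let $N(L)$ be a minimizing $N$ if the second entry is strictly smaller than the first, and let $N(L)=0$ otherwise.

**Algorithm 1** (Probe, calibrate, exploit). Phase $i=0,1,\dots$ consists of episodes $2^i,\dots,2^{i+1}-1$. If $N(2^i)>0$, it begins by running Probe$(N(2^i))$. It then sets $\mathsf B=0$. In each remaining episode $k$ of the phase, it draws $\widehat p_k$ from the posterior given all data and acts as follows.

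1. If $\mathsf B<E(2^{i+1})$, it executes a minimum-risk policy of $\widehat p_k$ and adds $\tau-g(\widehat p_k)$ to $\mathsf B$.
2. Otherwise, it executes a policy attaining $\mathcal V_\tau(\widehat p_k)$.

Each phase thus saves for the errors of the next. We use the measurable optimizers of [2, Appendix A.2].

**Theorem 4.2** (Debt and shortfall). *Assume $\Delta_*>0$ and exact posterior-sampling and constrained-planning oracles. Algorithm 1 uses neither $K$ nor $\Delta_*$. For every $\Delta\in(0,\Delta_*]$ and $K\ge1$, with $Y=Y_{\Delta/(16H^2)}$,*

$$\mathrm{BR}_\rho(K)\le C\,\frac{Y}{\Delta^2}\log^3\frac Y\Delta,\tag{4.1}$$

$$\mathrm{BR}_r(K)\le C\,\frac H\Delta\log(eSAHK)\,\min\Big\{Y_0^{1/3}K^{2/3},\ H^{3/2}S\sqrt{A\alpha^{-(H-1)}K}\Big\}.\tag{4.2}$$

The second entry in (4.2) retains the reward guarantee of [2], up to a polynomial in $H$. On the instance of Proposition 3.2, the bound (4.1) is $\widetilde O(H^{11}\alpha^{-5}\Delta^{-2})$.

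## 5 Analysis

We prove the reachability inequality, derive a simulation bound from it, and then prove Theorem 4.2. The first step concerns an uncontrolled chain.

**Lemma 5.1** (Concavity of a hitting-time transform). *Let a finite time-homogeneous Markov chain $M$ have at most $n$ states outside a set $U$. Start it outside $U$, let $J$ be the number of transitions until it enters $U$, and suppose $\mathbb P(J<\infty)>0$. Put $\varphi(t)=\mathbb E(1+t)^{-J}$. Then $\varphi^{-1/n}$ is concave on $(0,\infty)$.*

*Proof.* Decompose a path to $U$ at its last visit to the initial state $x_0$, then at its last visit to the following state $x_1$, and so on. This represents the path uniquely by two kinds of data. The first is a self-avoiding path $\mathbf x=(x_0,\dots,x_j)$ with $j\le n$ and only $x_j$ in $U$. The second is, for each $i<j$, a finite sequence of first-return loops at $x_i$ that avoid $U\cup\{x_0,\dots,x_{i-1}\}$.

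Let $a_{\mathbf x,i,k}$ be the probability of such a loop of length $k$, so that $\sum_ka_{\mathbf x,i,k}\le1$. Summing the geometric series at each $x_i$ gives

$$\varphi(t)=\sum_{\mathbf x}\frac{\omega_{\mathbf x}}{\prod_{i<j}\psi_{\mathbf x,i}(t)},\qquad \omega_{\mathbf x}=\prod_{i<j}M(x_i,x_{i+1}),$$

where

$$\psi_{\mathbf x,i}(t)=1+t-\sum_{k\ge1}a_{\mathbf x,i,k}(1+t)^{1-k}.$$

Each $\psi_{\mathbf x,i}$ is concave and at least $t$. Pad each product with $n-j$ factors equal to one. Its $n$th root $G_{\mathbf x}$ is a geometric mean of positive concave functions, so it is concave. Finally,

$$\varphi^{-1/n}=\Big(\sum_{\mathbf x}\omega_{\mathbf x}G_{\mathbf x}^{-n}\Big)^{-1/n}.$$

A weighted power mean of negative order is concave and nondecreasing in its arguments, which proves the claim. □

A *distortion* of $p$ is a Markov chain started at $s_1$ whose stage-dependent transition matrices satisfy

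$$M_h(s,\cdot)\le\alpha^{-1}\sum_a\pi_h(a\mid s)\,p_{sa}$$

for some $\pi\in\Pi_{\rm M}$. Let $R(U)$ be the largest probability, over $\pi\in\Pi_{\rm M}$ and under $p$ itself, of visiting $U$ by stage $H-1$.

**Theorem 5.2** (Distorted and nominal reachability). *If a distortion of $p$ visits $U$ by stage $H-1$ with probability $\widetilde R$, then*

$$\widetilde R\le2\alpha\Gamma\,\chi_{\widetilde R}\,R(U).$$

*In particular, $\widetilde R\le\delta+2\alpha\Gamma\chi_\delta R(U)$ for every $\delta\in[0,1]$.*

*Proof.* Write $T=H-2$ and $R=R(U)$, and recall that $\alpha\Gamma=\Phi(n,T)$. We may assume $\widetilde R>0$ and $s_1\notin U$. Comparing path probabilities gives

$$\alpha^T\widetilde R\le R.\tag{5.1}$$

This settles the case $n=T$. Otherwise $n=S-1$, so at most $n$ states lie outside $U$. Fix $t\in(0,\theta]$ and put $\lambda=1/(1+t)\in[\alpha,1)$.

*Step 1: make the distortion stationary.* Let $\mathcal D(s)$ be the compact set of probability vectors dominated by $\alpha^{-1}\sum_a\eta_ap_{sa}$ for some action law $\eta$. By contraction, there is a unique $v\ge0$ with

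$$v=1\text{ on }U,\qquad v(s)=\lambda\max_{\nu\in\mathcal D(s)}\nu\cdot v\quad(s\notin U).$$

Choose maximizers $M(s,\cdot)$ and corresponding action laws $\eta(s)$. Let $J$ and $\varphi$ be the hitting time and transform of the chain $M$, so that $v(s_1)=\varphi(t)$.

Under the given distortion, $\lambda^{h-1}v(S_h)$ stopped on entering $U$ is a supermartingale. Hence

$$\varphi(t)\ge\varphi_0:=\lambda^T\widetilde R.$$

*Step 2: change the discount factor.* Keep $M$ fixed. By Lemma 5.1, $\varphi^{-1/n}-1$ is nonnegative and concave, so its ratio to its argument is nonincreasing. Thus $\varphi(\theta)\ge F(\varphi(t))$, where

$$F(y)=\Big(1+\frac\theta t\big(y^{-1/n}-1\big)\Big)^{-n}.$$

Since $\theta\ge t$, the ratio $F(y)/y=\big(\frac\theta t-(\frac\theta t-1)y^{1/n}\big)^{-n}$ is nondecreasing on $(0,1]$.

*Step 3: return to the finite horizon.* We have $\varphi(\theta)=\mathbb E\alpha^J$. Under the stationary policy $\eta$, a path of length $j$ to $U$ has nominal probability at least $\alpha^j$ times its $M$-probability. So $\mathbb E[\alpha^J;J\le T]\le R$. On $\{J>T\}$ we have $\alpha^J\le(\alpha/\lambda)^T\lambda^J$. Consequently,

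$$\frac{F(\varphi_0)}{\varphi_0}\le\frac{\varphi(\theta)}{\varphi(t)}\le\frac R{\varphi_0}+\Big(\frac\alpha\lambda\Big)^T.$$

Multiplying by $\varphi_0$ and using (5.1) gives $F(\varphi_0)\le2R$.

*Step 4: choose $t$.* Let $\ell=\log(1/\widetilde R)$. For $x>0$, take $t=xn/T$ and put $x'=x+\ell/n$. If $t\le\theta$, then $\varphi_0^{-1/n}\le e^{x'}$. Since $(e^{x'}-1)/x\ge1$,

$$\frac1{2R}\le\Big(1+\frac{\theta T}n\cdot\frac{e^{x'}-1}x\Big)^n\le\Phi(n,T)\Big(\frac{e^{x'}-1}x\Big)^n.$$

Using $e^{x'}-1\le e^{x'}\min\{1,x'\}$, we obtain

$$\frac{\widetilde R}{2R}\le\Phi(n,T)\,e^{nx}\Big(\frac{\min\{1,x'\}}x\Big)^n.$$

For $x=1$, the factor after $\Phi$ is $e^n$. For every $x$ it is at most $e^{nx+\ell/x}$, which equals $e^{2\sqrt{n\ell}}$ at $x=\sqrt{\ell/n}$. If $\ell=0$, let $x\downarrow0$ instead.

If a chosen $x$ gives $t>\theta$, then (5.1) yields $\widetilde R/R\le e^{\theta T}\le e^{nx}$, which also suffices. This proves the first assertion. The second follows because $\chi_\delta$ is nonincreasing in $\delta$. □

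We next express model error through a quantity that nominal exploration can reduce:

$$D(p,q)=\max_{\pi\in\Pi_{\rm M}}\mathbb E^{\pi,p}\max_{h<H}d_{\rm H}^2(p_{S_hA_h},q_{S_hA_h}).$$

**Lemma 5.3** (Simulation through the best exploring policy). *For all kernels $p,q$ and all $\delta\in[0,1]$,*

$$\mathrm{err}(p,q)\le H^2\Big(\delta+8\sqrt{\Gamma\chi_\delta\max\{D(p,q),D(q,p)\}}\Big).$$

*Proof.* Fix $\pi$ and put $\zeta(s)=\min\{1,\sqrt{8/\alpha}\max_ad_{\rm H}(p_{sa},q_{sa})\}$. By Lemma 2.1, replacing $p$ by $q$ in the CVaR of $c_h+\rho_{h+1}^{\pi,q}$ at state $s$ changes it by at most $H\zeta(s)$.

Let $\xi$ attain the CVaR of $c_h+\rho_{h+1}^{\pi,p}$ at $s$ under $p$. Let $M_h(s,\cdot)$ be the successor law reweighted by $\xi$. These matrices form a distortion of $p$. Since $\xi$ is also admissible for $c_h+\rho^{\pi,q}_{h+1}$,

$$\rho_h^{\pi,p}-\rho_h^{\pi,q}\le M_h\big(\rho_{h+1}^{\pi,p}-\rho_{h+1}^{\pi,q}\big)+H\zeta.$$

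The two risks agree at stage $H$. Writing $\widetilde{\mathbb E}$ for expectation under the distortion, we get

$$\rho^{\pi,p}-\rho^{\pi,q}\le H^2\,\widetilde{\mathbb E}\max_{h<H}\zeta(S_h).$$

Bellman telescoping and $\mathrm{TV}\le\min\{1,\sqrt2d_{\rm H}\}$ give the same bound for $|V^{\pi,p}-V^{\pi,q}|$, with the nominal chain as the distortion.

For $y\in(0,1)$, let $U_y=\{\zeta>y\}$. Take a policy attaining $R(U_y)$, and modify it on $U_y$ to play an action of largest Hellinger distance. Its probability of reaching $U_y$ is unchanged, so $D(p,q)\ge R(U_y)\,\alpha y^2/8$. Theorem 5.2 now gives

$$\widetilde{\mathbb E}\max_{h<H}\zeta(S_h)\le\delta+\int_0^1\min\Big\{1,\frac{16\Gamma\chi_\delta D(p,q)}{y^2}\Big\}dy\le\delta+8\sqrt{\Gamma\chi_\delta D(p,q)}.$$

Exchanging $p$ and $q$ completes the proof. □

Appendix A derives Proposition 4.1 from this lemma. Appendix B proves the remaining deterministic estimate.

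**Lemma 5.4** (Phase allowances). *For all $L\ge1$ and $\delta\in[0,1]$,*

$$E(L)\le2H^2\delta L+700\,\iota_L\,Y_\delta^{1/3}L^{2/3}.\tag{5.2}$$

*For $\Delta\in(0,H]$ and $Y=Y_{\Delta/(16H^2)}$,*

$$\sum_{i\ge1}\big(E(2^i)-2^{i-2}\Delta\big)_+\le C\,Y\Delta^{-2}\log^3(Y/\Delta).\tag{5.3}$$

*Proof of Theorem 4.2.* Consider any fixed initial segment of phase $i$. We claim that its expected debt and shortfall satisfy

$$\text{debt}\le E(2^i)-\mathbb E[\text{deposits}],\qquad \text{shortfall}\le E(2^i)+H\,\mathbb E[\text{number of calibrations}].\tag{5.4}$$

In the sampled model, a calibration episode has debt equal to minus its deposit and shortfall at most $H$. An exploitation episode has nonpositive debt and zero shortfall. Posterior symmetry gives $\mathbb E\mathcal V_\tau(p)=\mathbb E\mathcal V_\tau(\widehat p_k)$. It remains to bound the probing cost and the model error by $E(2^i)$.

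If $N=N(2^i)>0$, probing adds at most $HN$ to either criterion. In a later episode $k$ of the phase, $\overline p$ is $\mathcal H_k$-measurable, so $(p,\overline p)$ and $(\widehat p_k,\overline p)$ have the same law. Proposition 4.1 and the triangle inequality give $\mathbb E\,\mathrm{err}(p,\widehat p_k)\le2e_N$. The total is at most $HN+2^{i+1}e_N=E(2^i)$.

If $N=0$, condition on the history before the phase and apply Lemma 2.2 with the current posterior as the prior. This proves (5.4).

Every deposit is at least $\Delta$, and at least half of each phase is free of probing. A completed phase $i$ therefore deposits at least $\min\{E(2^{i+1}),2^{i-1}\Delta\}$. If $K$ lies in phase $j$, summing (5.4) gives

$$\mathrm{BR}_\rho(K)\le E(1)+\sum_{i=1}^j\big(E(2^i)-2^{i-2}\Delta\big)_+.$$

Since $E(1)\le H$, (5.3) proves (4.1).

Phase $i$ has at most $1+E(2^{i+1})/\Delta$ calibrations, so

$$\mathrm{BR}_r(K)\le\sum_{i\le\log_2K}\big[E(2^i)+H+HE(2^{i+1})/\Delta\big].$$

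Bound $E$ either by (5.2) with $\delta=0$ or by $E^{\rm ps}$. Summing the geometric series and using $\Delta\le H$ proves (4.2). □

## 6 Information-theoretic lower bounds

The following bounds hold for all learners, including those that know the prior and the gap and have unlimited computation. Recall that $\Psi_{m,d}=\alpha^{-1}\Phi(m,H-2-d)$. Call $(m,d)$ *admissible* if $0\le m\le S-5$, $d\ge2$ and $m+d\le H-2$.

**Theorem 6.1** (Risk debt). *If $\Delta\le1/32$ and $(m,d)$ is admissible, then*

$$G^*\ge c\,\frac{\Psi_{m,d}}\Delta\min\Big\{\alpha^{-d},\frac1\Delta\Big\}.\tag{6.1}$$

*For all $S\ge2$, $H\ge3$ and $\Delta\le1/4$,*

$$G^*\ge\frac{\alpha^{-\min\{S,H-1\}}}{32H}.\tag{6.2}$$

*Proof.* For (6.1), apply (3.4) with $K_0=\min\{\alpha^{-d}\Psi/(40\gamma^2),\ \Psi/(15\gamma^3)\}$ and $\gamma=16\Delta$. The bound (6.2) uses a chain with no auxiliary states, given in Appendix C. □

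**Theorem 6.2** (Reward shortfall with a known safe action). *Let $(m,d)$ be admissible and $K\ge1$. There is an instance with $\Delta_*=1/8$ and a known zero-risk policy on which every learner has*

$$\mathrm{BR}_r(K)+\mathrm{BR}_\rho(K)\ge\frac1{51}\min\Big\{K,\ \Psi_{m,d}^{1/3}K^{2/3},\ \sqrt{\alpha^{-d}\Psi_{m,d}K}\Big\}.$$

*Proof.* Use the fallback variant with $\tau=1/8$. Give reward one for action 0 at $s_1$ and zero elsewhere. Quitting has zero risk, and $\mathcal V_\tau=1$ in both models. The shortfall of a policy is $x_{\rm quit}$, so $\mathrm{BR}_r+\mathrm{BR}_\rho=\mathcal L$. Apply Lemma 3.1 with

$$\gamma=\min\Big\{\frac12,\ \Big(\frac\Psi{15K}\Big)^{1/3},\ \Big(\frac{\alpha^{-d}\Psi}{40K}\Big)^{1/2}\Big\}.\qquad\square$$

**Corollary 6.3** (Minimax rates). *For $S\ge5$, $H\ge6$ and $\Delta\le1/32$, put $\chi=\chi_{\Delta/(16H^2)}$. Then*

$$c\Big(\frac\alpha H\Big)^4\frac\Gamma\Delta\ \le\ G^*\ \le\ C\,H^7S^2A\,\chi\,\frac\Gamma{\Delta^2}\,\log^3\frac{HSA\Gamma\chi}\Delta.\tag{6.3}$$

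*In (a)–(c), parameters that are not varied are fixed, and $\Delta\le1/32$.*

*(a) For $S\ge5$ and $H\to\infty$, $G^*$ is $\Omega(H^{S-5})$ and $O(H^{S+6}\log^3H)$.*

*(b) If $H\to\infty$ and $S/H\to\sigma\in(0,1]$, then*

$$\frac{\log G^*}H\longrightarrow\sigma\log\Big(1+\frac{1-\alpha}{\alpha\sigma}\Big).$$

*This is strictly less than $\log(1/\alpha)$ for $\sigma<1$.*

*(c) For all $S\ge2$ and $H\ge3$, $\log G^*/\log(1/\alpha)\to\min\{S,H-1\}$ as $\alpha\to0$.*

*(d) Fix $S\ge5$ and let $H\ge4$. Over instances with $\Delta_*\ge1/8$, the minimax value of $\mathrm{BR}_r(K)+\mathrm{BR}_\rho(K)$ is*

$$\min\big\{K^{2/3},\ \sqrt{\alpha^{-(H-1)}K}\big\}$$

*up to a factor polynomial in $H,A,1/\alpha,\log K$, whose degree may depend on $S$.*

*Proof.* The upper bound in (6.3) is (4.1). For the lower bound, take $m=n-4$ and $d=2$ in (6.1). We have $(H-4)/(n-4)\ge(H-2)/n$ when $n>4$, and $1+\theta(H-2)/n\le H/\alpha$. Hence, also when $n=4$,

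$$\Psi_{n-4,2}\ge\frac1\alpha\Big(1+\frac{\theta(H-2)}n\Big)^{n-4}\ge\Big(\frac\alpha H\Big)^4\Gamma.\tag{6.4}$$

In (a), $\Gamma=\Theta(H^{S-1})$ and $\chi\le e^S$. In (b), all factors in (6.3) other than $\Gamma$ are $e^{o(H)}$, and $\sigma\log(1+\theta/\sigma)$ is strictly increasing in $\sigma$. Part (c) follows from (4.1), (6.2) and $\Gamma\le H^n\alpha^{-(n+1)}$.

For (d), use Theorem 6.2 with $m=0$ and $d=H-2$. Theorem 4.2 gives the upper bound, since $Y\le Y_0$ and $Y_0$ is polynomial for fixed $S$. □

In particular, suppose a learner guarantees $\mathrm{BR}_r(K)\le FK^a$ and $\mathrm{BR}_\rho(K)\le G$ for all $K$ on all five-state instances with $\Delta_*\ge1/8$, where $H\ge4$, $F,G\ge0$ and $0\le a<2/3$. Taking $K=\lceil\alpha^{-3(H-1)}\rceil$ in the lower bound of (d) gives

$$F+G\ge c\,\alpha^{-(2-3a)(H-1)}.$$

Thus every reward exponent below $2/3$ has a cost exponential in $H$.

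The same estimates apply to unconstrained best-policy identification, the problem studied in [6].

**Corollary 6.4** (Finding a minimum-risk policy). *Let $S\ge5$, $H\ge6$ and $\varepsilon\le1/32$. Let $N^*$ be the least number of episodes after which some algorithm returns $\widehat\pi$ with $\mathbb E\rho^{\widehat\pi,p}\le g(p)+\varepsilon$, for every cost function and every kernel $p$. Then*

$$c\Big(\frac\alpha H\Big)^4\frac\Gamma{\varepsilon^2}\le N^*\le\widetilde O\Big(H^6S^2A\,\chi_{\varepsilon/(4H^2)}\,\frac\Gamma{\varepsilon^2}\Big),$$

*where $\widetilde O$ hides powers of the logarithm of its argument. The upper bound needs neither a prior nor an oracle.*

*Proof.* Run Probe$(N)$ and return a minimum-risk policy of $\overline p$, which is computed by backward induction [2, Proposition 4.1]. Its expected excess risk is at most $2e_N$. Taking $\delta=\varepsilon/(4H^2)$ gives the upper bound.

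For the lower bound, use the forced variant with $m=n-4$, $d=2$ and $\gamma=16\varepsilon$. There $\ell_\vartheta$ is the excess risk. If $N\le\Psi/(20\gamma^2)$, then (3.2) is at most $1/2$, and (3.3) gives average excess risk at least $2\varepsilon$. Conclude with (6.4). □

## 7 Limitations and conclusion

The upper bounds require a time-homogeneous kernel. With stage-dependent kernels, the rare chain of [2, Theorem 7.1] folds onto six states and retains its exponential debt.

Algorithm 1 inherits the correctly specified prior and the exact oracles of [2]. Its debt bound concerns an expected signed sum, and individual probing episodes may violate the constraint. We have not determined the polynomial factors in (6.3), or whether the factor $\chi$ is needed there.

Within this model, the rare-event cost depends jointly on the numbers of states and stages. For fixed $\alpha$, $A$ and $\Delta\le1/32$, the exponential rate $\log(1/\alpha)$ is attained when $S\sim H$ and strictly improves when $S\sim\sigma H$ with $\sigma<1$. For a fixed state space the debt is polynomial in $H$. Attaining it requires policies that a sampled-model planner never executes, and the exponential coefficient of a $\sqrt K$ reward bound remains unavoidable.

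## References

[1] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 3(3):467–473, 1987.

[2] *Anytime Posterior Sampling under Nested CVaR Constraints.* AI-generated manuscript from the research pipeline of C. Liu and H. Li.

[3] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3):562–580, 2006.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[5] Z. Deng, S. Khan, and S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. arXiv:2503.08934, 2025.

[6] Y. Du, S. Wang, and L. Huang. Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. In *ICLR*, 2023. arXiv:2206.02678.

[7] Y. He, Z. Liu, W. Wang, and P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. In *ICML*, 2025. arXiv:2511.05396.

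[8] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. In *ICML*, 2020. arXiv:2002.02794.

[9] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1):13–18, 1980.

[10] K. C. Kalagarla, R. Jain, and P. Nuzzo. A safe Bayesian learning algorithm for constrained MDPs with bounded constraint violation. In *AISTATS*, 2025.

[11] H. Liang and Z. Luo. Regret bounds for risk-sensitive reinforcement learning with Lipschitz dynamic risk measures. In *AISTATS*, 2024. arXiv:2306.02399.

[12] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. In *ICML*, 2021.

[13] J. Norris, Y. Peres, and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

[14] C. A. O'Cinneide. Phase-type distributions and majorization. *Annals of Applied Probability*, 1(2):219–227, 1991.

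[15] I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. In *NeurIPS*, 2013.

[16] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1):230–252, 2018.

[17] W. Xu, X. Gao, and X. He. Regret bounds for Markov decision processes with recursive optimized certainty equivalents. In *ICML*, 2023. arXiv:2301.12601.

## A Accuracy of probing

*Proof of Proposition 4.1.* We construct a confidence event, compare probing values under the true and empirical kernels, and sum the bonuses. Write $x=(s,a)$ and $\iota=\iota_N$.

*Confidence event.* The recorded successors of row $x$ form a prefix of an independent sequence with law $p_x$. By the method of types [4], the empirical law of the first $k$ terms has KL divergence from $p_x$ above $2S\iota/k$ with probability at most $(k+1)^Se^{-2S\iota}$.

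Since $2S\iota\ge S\log(N+1)+\log(SAN^2)$, a union bound over rows and $k\le N$ leaves an event $\mathcal E$ of probability at least $1-1/N$ on which none of these deviations occurs. Using $2d_{\rm H}^2\le\mathrm{KL}$, on $\mathcal E$ we have

$$d_{\rm H}^2(p_x,\overline p_{j,x})\le\frac{2S\iota}{1+N_j(x)}\qquad\text{for all }x\text{ and }j\le N+1.$$

This includes zero counts, because $d_{\rm H}^2\le1$. In particular, $d_{\rm H}^2(p_x,\overline p_{j,x})\le u_j(x)$ always, and $4Hd_{\rm H}^2(p_x,\overline p_{j,x})\le u_j(x)$ whenever $u_j(x)<1$.

*Comparison of probing values.* Suppose kernels $q,q'$ satisfy $4Hd_{\rm H}^2(q_x,q'_x)\le u(x)$ whenever $u(x)<1$. We claim that

$$W(\pi,q',u)\le6\,W(\pi,q,u)\quad\text{for every }\pi.\tag{A.1}$$

For $v:\mathcal S\to[0,1]$, the triangle inequality in weighted $\ell^2$ gives

$$\sqrt{q'_x\cdot v}\le\sqrt{q_x\cdot v}+\sqrt2\,d_{\rm H}(q_x,q'_x).$$

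Squaring yields $q'_x\cdot v\le(1+1/H)\,q_x\cdot v+4Hd_{\rm H}^2(q_x,q'_x)$. Hence, also when $u(x)=1$,

$$u(x)+(1-u(x))\,q'_x\cdot v\le2u(x)+(1+1/H)(1-u(x))\,q_x\cdot v.$$

The value functions of $W(\pi,q,u)$ satisfy $W^q_H=0$ and

$$W_h^q(s)=\sum_a\pi_h(a\mid s)\big[u(s,a)+(1-u(s,a))\,q_{sa}\cdot W^q_{h+1}\big].$$

Backward induction gives $W_h^{q'}\le2(1+1/H)^{H-h}W_h^q$, which proves (A.1).

*Summing the bonuses.* Put $W^*(q,u)=\max_\pi W(\pi,q,u)$. This is nondecreasing in $u$, and $u_j$ is nonincreasing in $j$. On $\mathcal E$, two uses of (A.1) and the choice of $\pi_j$ give, for each $j\le N$,

$$W^*(p,u_{N+1})\le W^*(p,u_j)\le6W(\pi_j,\overline p_j,u_j)\le36W(\pi_j,p,u_j).$$

Along any trajectory, $\max_hu\le1-\prod_h(1-u)\le\sum_hu$. The left inequality shows that, on $\mathcal E$,

$$D(p,\overline p)\le W^*(p,u_{N+1}),\qquad D(\overline p,p)\le W^*(\overline p,u_{N+1})\le6W^*(p,u_{N+1}).$$

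A row is visited fewer than $H$ times at stages $h<H$ of an episode, and its count then increases by one. The right inequality therefore gives

$$\mathbb E\sum_{j\le N}W(\pi_j,p,u_j)\le HSA\sum_{k=1}^N\frac{8HS\iota}k\le8H^2S^2A\iota^2.$$

Averaging over $j$ yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\max\{D(p,\overline p),D(\overline p,p)\}\big]\le1728\,H^2S^2A\iota^2/N.$$

Apply Lemma 5.3 and Jensen's inequality on $\mathcal E$, and use $\mathrm{err}\le H$ on its complement. For every $\delta$,

$$\mathbb E\,\mathrm{err}(p,\overline p)\le\frac HN+H^2\delta+333\,H^3S\iota\sqrt{\frac{A\Gamma\chi_\delta}N}\le H^2\delta+340\,\iota\sqrt{\frac{Y_\delta}{HN}}.\qquad\square$$

## B Deterministic phase calculations

*Proof of Lemma 5.4.* Put $X=Y_\delta^{1/3}L^{2/3}$ and $N=\lceil X/H\rceil$. Since $X\ge H$, we have $X\le HN\le2X$. If $N>L/2$, then $E(L)\le HL\le4X$. Otherwise,

$$E(L)\le HN+2Le_N\le2X+2H^2\delta L+680\,\iota_L\,L\sqrt{Y_\delta/X}.$$

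Because $L\sqrt{Y_\delta/X}=X$, both cases give (5.2).

Now take $\delta=\Delta/(16H^2)$. Then

$$(E(L)-L\Delta/4)_+\le\big(700\,\iota_LY^{1/3}L^{2/3}-L\Delta/8\big)_+.$$

Let $Z=5600^3Y/\Delta^3$, which is at least $eSA$. The right side vanishes unless $L\le Z\iota_L^3\le Z\log^3(ZL)$. As $\log^3(ZL)\le C\sqrt{ZL}$, this condition implies $L\le CZ^3$. It follows that $\iota_L\le C\log Z$ and $L\le CZ\log^3Z$.

Summing over the powers of two in this range gives at most

$$C\,Y^{1/3}(Z\log^3Z)^{2/3}\log Z\le C\,Y\Delta^{-2}\log^3Z.$$

Finally, $\log Z\le C\log(Y/\Delta)$, which proves (5.3). □

## C A reset-chain lower bound

*Proof of (6.2).* We use $n+1=\min\{S,H-1\}$ states $z_0=s_1,z_1,\dots,z_n$, two actions, and a uniform index $\vartheta\in\{0,1\}$.

At $z_j$ with $j<n$, action 1 leads to $z_{j+1}$ with probability $\alpha$. At $z_n$, action $1-\vartheta$ stays at $z_n$ with probability $\alpha$. All remaining transition mass goes to $z_0$. The only nonzero costs are $c_{j+1}(z_j,0)=1$ for $j<n$, and $c_{n+2}(z_n,a)=1$ for both actions. Rewards vanish and $\tau=1/4$.

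Consider the policy that plays 1 at $z_j$ in stage $j+1$ for $j<n$, plays $\vartheta$ at $z_n$, and plays 0 elsewhere. It never incurs a cost, so $g=0$ and $\Delta_*=1/4$.

For an arbitrary policy, put $x=\pi_{n+1}(1-\vartheta\mid z_n)$. At $z_n$ in stage $n+1$, the loss inside CVaR is at least one with probability at least $\alpha x$. The risk there is thus at least $x$. Inductively, at $z_j$ in stage $j+1$, either action produces a loss of at least $x$ with probability at least $\alpha$. Therefore $\rho^{\pi,p_\vartheta}\ge x$, and

$$\rho^{\pi,p_0}+\rho^{\pi,p_1}\ge1.\tag{C.1}$$

Couple the two models using the same learner randomness and one Bernoulli$(\alpha)$ coin per stage. Their first disagreement requires $n+1$ consecutive successful coins within an episode. This has probability at most $H\alpha^{n+1}$ per episode.

Let $K=\lceil1/(4H\alpha^{n+1})\rceil$. For each $k\le K$, the laws of $\pi_k$ in the two models are within total variation $1/4$. By (C.1), the prior-averaged risk in episode $k$ is at least $3/8$. Hence

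$$\mathrm{BR}_\rho(K)\ge\frac K8\ge\frac{\alpha^{-(n+1)}}{32H}.\qquad\square$$
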